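# On the weak-dependence expansion of a reflected autoregressive queue: divergence, bounds and optimal truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the M/G/1-type queue in which each interarrival time is an exponential delay plus a random fraction $\epsilon G$ of the previous customer's system time. The probability of no wait and the waiting time moments have known expansions in powers of $\epsilon$. We ask whether these series converge and how accurate they can be. For load below one and service times with all moments finite, we show that they always diverge, and we find their factorial growth rate. Nevertheless, consecutive partial sums enclose the true value. Under Cramér's condition, we obtain exact asymptotics for the coefficients and for the smallest truncation error. For the probability of no wait, this error is asymptotic to a constant times $e^{-S/\epsilon}$, with both constants explicit. For exponential service times, Borel summation recovers the true values for small $\epsilon$. For $G\equiv1$ and a class of hyperexponential service times, it fails to recover the probability of no wait at all but countably many loads above a threshold.

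**Keywords:** Waiting time; Reflected autoregressive process; Divergent series; Optimal truncation; Borel summation

## 1 Introduction

This paper concerns the recursion

$$W_{n+1}=[(1-\epsilon G_n)(W_n+B_n)-J_n]^+,\qquad n=0,1,\ldots,\tag{1}$$

where $x^+=\max(0,x)$ and $0\le\epsilon\le1$. It describes the waiting times in a single-server queue with service times $B_n$ and interarrival times $\epsilon G_n(W_n+B_n)+J_n$. The three input sequences are i.i.d. and mutually independent. We assume throughout that:

- $J_n$ is exponential, with the time unit chosen to make its rate 1;
- $0\le G\le 1$ and $E(G)>0$;
- $B\ge0$ has finite moments of all orders, and $\rho:=E(B)\in(0,1)$.

Let $W$ be the stationary waiting time. Put $f_0(\epsilon):=P(W=0)$ and $f_l(\epsilon):=E(W^l)$ for $l\ge1$. Around the ordinary M/G/1 queue, which is the case $\epsilon=0$, one has expansions

$$f_l(\epsilon)\sim\sum_{h\ge0}R_{l,h}\,\epsilon^h.\tag{2}$$

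Our goal is to determine how much these series reveal about the queue when arbitrarily many terms are available.

Reflected autoregressive processes with a constant multiplier were analysed in [4], and random multipliers in [2]. In [3, Section 2], Boxma and Mandjes solved (1) for constant $G$ and gave a recursive procedure for the coefficients in (2). In [5, Section 2.3], Dimitriou and Fiems introduced a finitely supported random $G$ and extended that procedure. These two works are the closest to ours. They use expansions of fixed order. To our knowledge, the convergence of (2) and its accuracy at a given $\epsilon$ have not been studied. Moment recursions also underlie the light-traffic series of [8], which is an expansion in a different parameter.

Factorial growth of perturbation coefficients is familiar from the work of Bender and Wu [1]. For certain explicit $q$-series expanded at $q=1$, it was established in [12, 9]. When $G$ is constant, $1/f_0$ is a $q$-series of a related form, but we know no such representation for general $G$. We therefore work with the recursion for $R_{l,h}$. We use the method of Elvey Price, Fang, Louf and Wallner [7], in which an approximate solution is verified through a random walk, and a shifted solution locates the end point of the walk. We give the argument in full for our recursion, whose steps are unbounded.

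Our main contribution is to show that one constant governs the expansion. Let $b(z):=E(e^{zB})\in[1,\infty]$ for $z\geq0$, and $g(u):=E(e^{uG})$. Define $u(z)\ge0$ and $S$ by

$$g(u(z))=\max\Big\{1,\frac{1+z}{b(z)}\Big\},\qquad S:=\int_0^\infty u(z)\frac{dz}{z}.\tag{3}$$

The constant $S$ is finite, and it is positive exactly when $B$ has a finite exponential moment.

In Section 2 we show that consecutive partial sums of (2) enclose $f_l(\epsilon)$. In Section 3 we prove that $(|R_{l,h}|/h!)^{1/h}\to1/S$, and under Cramér's condition we find the exact asymptotics of $R_{l,h}$. Under the same condition, Section 4 gives the exact asymptotics of the remainder. Section 5 shows that the validity of Borel summation depends on the service time distribution.

## 2 The partial sums as two-sided bounds

The right-hand side of (1) is continuous and nondecreasing in $W_n$, and nonincreasing in $\epsilon$. Loynes' construction [10] therefore shows that $W$ exists and is stochastically nonincreasing in $\epsilon$. All its moments are finite, because this holds at $\epsilon=0$.

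Let $V:=1-\epsilon G$, and let $Z$ and $\phi_B$ be the Laplace–Stieltjes transforms (LSTs) of $W$ and $B$. Integrating out $J_n$ gives, as in [5],

$$(1-s)Z(s)=E\big(\phi_B(sV)Z(sV)\big)-sf_0.\tag{4}$$

Write

$$b_j:=\frac{E(B^j)}{j!},\qquad g_k:=E(G^k),\qquad m_l:=\frac{E(W^l)}{l!},\qquad v_l:=E(V^l).$$

Comparing Taylor coefficients at $s=0$ in (4), we obtain

$$f_0=1-\rho+\epsilon g_1(m_1+\rho),\qquad m_l+m_{l-1}=v_l\sum_{j=0}^lb_jm_{l-j},\quad l\ge2.\tag{5}$$

Expanding the second relation formally in powers of $-\epsilon$ leads to the following definition. Set $a_{0,0}:=1$, $a_{0,h}:=0$ for $h\ge1$, and

$$(1-\rho)\,a_{l-1,h}=\sum_{j\le l,\;k\le h}^{*}b_j\,g_k\binom lk a_{l-j,h-k},\qquad l\ge2,\ h\ge0.\tag{6}$$

Here $j,k\ge0$, and the star means that $(j,k)=(0,0)$ and $(1,0)$ are omitted.

Call $\nu(l,h):=l+2h$ the *level* of $(l,h)$. Every index on the right of (6) has a smaller level than the index on the left, so the array is well defined. The terms $(2,0)$ and $(0,1)$ show that $a_{l,h}>0$ for $l\ge1$. Also, $a_{l,0}=m_l(0)$. Put

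$$\begin{gathered}R_{l,h}:=(-1)^h\,l!\,a_{l,h}\quad(l\ge1),\\ R_{0,0}:=1-\rho,\qquad R_{0,1}:=g_1(R_{1,0}+\rho),\qquad R_{0,h}:=g_1R_{1,h-1}\quad(h\ge2).\end{gathered}\tag{7}$$

For each $l\ge0$, the sequence $R_{l,1},R_{l,2},\ldots$ strictly alternates in sign.

**Theorem 1.** *For $l\ge0$, $h\ge1$ and $0<\epsilon\le1$,*

$$f_l(\epsilon)-\sum_{i<h}R_{l,i}\epsilon^i=\theta_{l,h}(\epsilon)\,R_{l,h}\epsilon^h,\tag{8}$$

*where $\theta_{l,h}(\epsilon)\in[0,1]$ is nonincreasing in $\epsilon$. Thus (2) holds, and $f_l(\epsilon)$ lies between any two consecutive partial sums.*

*Proof.* Define $r_{l,h}(\epsilon)$ by

$$m_l=\sum_{i<h}a_{l,i}(-\epsilon)^i+(-\epsilon)^hr_{l,h}.$$

Then $r_{l,0}=m_l$ and $r_{0,h}=a_{0,h}$. For $h\ge1$, Taylor's formula gives

$$v_l=\sum_{k<h}g_k\binom lk(-\epsilon)^k+\omega_{l,h}\binom lh(-\epsilon)^h,$$

where $\omega_{l,h}:=0$ if $h>l$, and otherwise

$$\omega_{l,h}:=E\Big(G^h\int_0^1h(1-t)^{h-1}(1-t\epsilon G)^{l-h}\,dt\Big).$$

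This number lies in $[0,g_h]$ and is nonincreasing in $\epsilon$.

Insert this expression for $v_l$ in (5). Expand the left-hand side with remainder of order $h$, and expand $m_{l-j}$ in the $k$th term with remainder of order $h-k$. The polynomial terms of degree below $h$ cancel by (6). What remains is

$$(1-\rho)\,r_{l-1,h}=\sum_{j\le l,\;k<h}^{*}b_jg_k\binom lk r_{l-j,h-k}+\omega_{l,h}\binom lh\sum_{j\le l}b_jr_{l-j,0}.\tag{9}$$

We know that $r_{l,0}$ lies in $[0,a_{l,0}]$ and is nonincreasing in $\epsilon$. Comparing (9) with (6), induction on the level shows that $r_{l,h}$ lies in $[0,a_{l,h}]$ and is nonincreasing in $\epsilon$. This proves the theorem for $l\ge1$.

For $l=0$, the first relation in (5) gives $\theta_{0,1}=(m_1+\rho)/(a_{1,0}+\rho)$ and $\theta_{0,h}=\theta_{1,h-1}$ for $h\ge2$. ∎

## 3 The coefficients of high order

We first assume Cramér's condition:

**(C)** There is $\gamma>0$ with $b(\gamma)=1+\gamma$, and $b$ is finite in a neighbourhood of $\gamma$.

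It holds, for example, for bounded and for phase-type service times. Strict convexity gives $\kappa:=b'(\gamma)-1>0$. On $[0,\gamma]$, the function $u=u(z)$ is the real-analytic solution of $b(z)g(u)=1+z$. It is positive in the interior and vanishes at both ends, with

$$u'(0)=\frac{1-\rho}{g_1},\qquad u'(\gamma)=-\frac{\kappa}{(1+\gamma)g_1}.\tag{10}$$

For $0\le z\le\gamma$, define

$$\Sigma(z):=\int_z^\gamma u(t)\frac{dt}{t},\qquad I(z):=\int_z^\gamma\frac{u(t)\,g''(u(t))}{g'(u(t))}\frac{dt}{t}.$$

In particular, $\Sigma(0)=S$.

**Theorem 2.** *Assume (C). For fixed $l\ge0$, as $h\to\infty$,*

$$|R_{l,h}|\sim C_l\,\frac{\Gamma(h+l+\frac12)}{S^{\,h+l+1/2}},\tag{11}$$

*where $C_0=(1-\rho)C$, $C_l=((1-\rho)/g_1)^lC$ for $l\ge1$, and*

$$C:=(1-\rho)\,e^{-I(0)/2}\sqrt{\frac{\gamma(1+\gamma)}{2\pi g_1\kappa}}.$$

The proof occupies Subsections 3.1–3.3. Implied constants may depend on $b$ and $g$, but not on the indices.

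### 3.1 An approximate solution

A dot denotes differentiation in $\tau:=\log z$, so that $\dot\Sigma=-u$. Put $D:=u^2+\dot u\,\Sigma$.

**Lemma 3.** *The function $D(z)/(z(\gamma-z)^2)$ is analytic and strictly positive on $[0,\gamma]$.*

*Proof.* We have $D\sim u'(0)Sz$ at $0$, and $D\sim\frac12u'(\gamma)^2(\gamma-z)^2$ at $\gamma$. It remains to prove positivity in the interior.

The region below the graph of $\tau\mapsto\log u(e^\tau)$ is

$$\{(\tau,\sigma):b(e^\tau)g(e^\sigma)\le1+e^\tau\}=\Big\{(\tau,\sigma):\sum_{j,k}^{*}\frac{b_jg_k}{k!}e^{(j-1)\tau+k\sigma}\le1-\rho\Big\}.$$

This set is convex, so $\log u$ is concave in $\tau$. Where $\dot u\ge0$, clearly $D>0$. Where $\dot u<0$, concavity gives $u(ze^t)\le u\,e^{t\dot u/u}$. Integrating over $0<t<\log(\gamma/z)$ yields $\Sigma<u^2/|\dot u|$, which says that $D>0$. ∎

We now regard $(l,h)$ as a real point, put $N:=l+h$, and introduce coordinates $(\lambda,z)$ by

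$$(l,h)=\lambda\Big(\frac{u(z)}{\gamma-z},\frac{\Sigma(z)}{\gamma-z}\Big),\qquad\lambda>0,\quad0\le z\le\gamma.$$

The direction of this vector is vertical at $z=0$ and horizontal at $z=\gamma$. The Jacobian has absolute value $\lambda D/(z(\gamma-z)^2)>0$. Hence the direction turns strictly monotonically, and we obtain a diffeomorphism onto the closed quadrant without the origin, smooth up to the axes.

With $x:=(\gamma-z)/\lambda$, we have

$$u=xl,\qquad\Sigma=xh.\tag{12}$$

In the open quadrant, define

$$\Psi:=-l\log z-h\log x-h,\qquad A:=\frac{K\,e^{-I(z)/2}}{b(z)}\sqrt{\frac{x}{D(z)\,g'(u)}},$$

where $K:=(1-\rho)\sqrt{2\pi\gamma(1+\gamma)/\kappa}$. By (12),

$$l\frac{dz}{z}+h\frac{dx}{x}+dh=\frac1x\Big(u\frac{dz}{z}+d\Sigma\Big)=0,$$

and therefore

$$\partial_l\Psi=-\log z,\qquad\partial_h\Psi=-\log x.\tag{13}$$

To remove the singularities on the axes, put

$$F:=\Psi+l\log l-l+h\log h-h=l\log\frac lz+h\log\frac hx-l-2h,\qquad H:=\sqrt{lh}\,A.$$

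Then $\partial_lF=\log(l/z)$ and $\partial_hF=\log(h/x)$. Moreover,

$$\frac lz=\lambda\frac{u}{z(\gamma-z)},\qquad\frac hx=\lambda^2\frac{\Sigma}{(\gamma-z)^2},\qquad\frac{xlh}{D}=\lambda\frac{u\,\Sigma}{(\gamma-z)D}.$$

Each right-hand side is a power of $\lambda$ times a smooth, strictly positive function on $[0,\gamma]$. By homogeneity, the following hold up to and including the axes:

- $z\asymp l/N$, $x\asymp h/N^2$, $u\asymp lh/N^2$ and $H\asymp\sqrt N$;
- the derivatives of $F$ of order $i\ge2$ are $O(N^{1-i})$;
- the derivatives of $\log H$ of order $i\ge1$ are $O(N^{-i})$.

Our approximation to $a_{l,h}$ is

$$\Omega_{l,h}:=\frac{e^{F(l,h)}H(l,h)}{l!\,h!},\qquad\Omega_{0,0}:=1.$$

We first compare the two arrays on the horizontal axis. By (6),

$$\sum_la_{l,0}z^l=\frac{1-\rho}{1-\rho-\sum_{j\ge2}b_jz^{j-1}}.$$

Since $b_2>0$, the simple pole at $\gamma$ is the only singularity in $|z|\le\gamma$. Thus $a_{l,0}\sim(1-\rho)\gamma^{-l}/\kappa$.

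On the other hand, $F(l,0)=l\log(l/\gamma)-l$. As $z\to\gamma$ we have $\Sigma/D\to1/(\gamma|u'(\gamma)|)$, so (10) gives $H(l,0)=K\sqrt{l/(\gamma(1+\gamma)\kappa)}$. Stirling's formula now shows that

$$a_{l,0}/\Omega_{l,0}\to1\qquad(l\to\infty).\tag{14}$$

### 3.2 The error in one step

Fix integers $l\ge2$ and $h\ge1$. Put

$$T_{jk}:=b_jg_k\binom lk\frac{\Omega_{l-j,h-k}}{\Omega_{l,h}},\qquad T:=\frac{\Omega_{l-1,h}}{\Omega_{l,h}},\qquad\mu_{jk}:=b_jz^j\frac{g_ku^k}{k!},$$

where $T_{jk}:=0$ if $j>l$ or $k>h$, and $z,u$ are evaluated at $(l,h)$. Write $n:=j+k$. We call $(j,k)$ *long* if $n>N^{1/4}$, and *short* otherwise.

**Lemma 4.** *We have $T\asymp l/N$, and $T_{jk}=O(\mu_{jk})$ for short pairs. The sum of $T_{jk}$ over long pairs is $O(N^{-3})$. Finally,*

$$\sum_{j,k\ge0}T_{jk}=1+T+O(l/N^3).\tag{15}$$

*Proof.* **Long pairs.** Let $\bar u:=\max u$. Move from $(l,h)$ to $(l,h-k)$, and then to $(l-j,h-k)$. On the first segment $x\le\bar u/l$, and on the second $z\le\gamma$. By (13),

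$$e^{\Psi(l-j,h-k)-\Psi(l,h)}\le\gamma^j(\bar u/l)^k.$$

By Stirling's formula, the remaining factors in $\Omega_{l-j,h-k}/\Omega_{l,h}$ contribute $O(N)$. Hence $T_{jk}=O(Nb_j\gamma^j\bar u^k/k!)$. By (C), $b_j\gamma^j$ decays exponentially, so the long pairs contribute $O(N^{-3})$. The same bound holds for the sum of $n^4\mu_{jk}$ over long pairs.

**Short pairs.** For $j\le l$ and $k\le h$, we have $T_{jk}=\mu_{jk}\pi_{jk}e^{Q_{jk}}$, where

$$\pi_{jk}:=\prod_{i=0}^{j-1}\Big(1-\frac il\Big)\prod_{i=0}^{k-1}\Big(1-\frac il\Big)\Big(1-\frac ih\Big),$$

$$Q_{jk}:=F(l-j,h-k)-F+j\partial_lF+k\partial_hF+\log\frac{H(l-j,h-k)}{H}.$$

Let $\partial:=j\partial_l+k\partial_h$. Taylor's formula and the derivative bounds give

$$e^{Q_{jk}}=1+q_{jk}+O(n^4/N^2),\qquad q_{jk}:=\tfrac12\partial^2F-\partial\log H=O(n^2/N).$$

If $j>l$ or $k>h$, then $\pi_{jk}=0$. Thus, for all short pairs,

$$T_{jk}=\mu_{jk}\pi_{jk}\big(1+q_{jk}+O(n^4/N^2)\big).$$

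Since $0\le\pi_{jk}\le1$ and $T=ze^{Q_{10}}$, the first two assertions follow.

The fractions $i/l$ and $i/h$ that occur in $\pi_{jk}$ have sum

$$e_{jk}:=\frac1l\binom j2+\Big(\frac1l+\frac1h\Big)\binom k2.$$

By Bonferroni's inequalities, $|\pi_{jk}-1|\le e_{jk}$, and $|\pi_{jk}-1+e_{jk}|$ is at most the sum of the pairwise products of these fractions. Both bounds remain true if a fraction exceeds 1, because another one then equals 1. Hence

$$|\pi_{jk}-1+e_{jk}|\le n^4\Big(\frac{1_{\{n\ge3\}}}{l^2}+\frac{1_{\{k\ge2\}}}{lh}+\frac{1_{\{k\ge3\}}}{h^2}\Big).$$

For $d=1,2,3$, we have

$$\sum_{n\ge d}n^4\mu_{jk}=O((l/N)^d),\qquad\sum_{k\ge d}n^4\mu_{jk}=O(u^d).$$

Put $c_{jk}:=q_{jk}-e_{jk}$. Replacing $T_{jk}$ by $\mu_{jk}(1+c_{jk})$ for all short pairs therefore causes a total error of order

$$\frac{l}{N^3}+\frac1N\Big(\frac{(l/N)^2}{l}+\frac{u^2}{h}\Big)+\frac{(l/N)^3}{l^2}+\frac{u^2}{lh}+\frac{u^3}{h^2}=O(l/N^3).$$

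Likewise, $T=z(1+c_{10})+O(l/N^3)$. Since $\sum\mu_{jk}=b(z)g(u)=1+z$, it remains to show that

$$\Delta:=\sum_{j,k}\mu_{jk}c_{jk}-zc_{10}=0.$$

**The first-order terms.** From the definitions of $F$ and $H$,

$$c_{jk}=\tfrac12\partial^2\Psi-\partial\log A-\frac1l\binom k2.$$

Let $L(\tau,\sigma):=b(e^\tau)g(e^\sigma)-1-e^\tau$. We evaluate its derivatives at $\tau=\log z=-\partial_l\Psi$ and $\sigma=\log u=\log l-\partial_h\Psi$. Then $X:=(L_\tau,L_\sigma)$ is a vector field on the open $(l,h)$-quadrant, and

$$2\Delta=L_{\tau\tau}\partial_l^2\Psi+2L_{\tau\sigma}\partial_l\partial_h\Psi+L_{\sigma\sigma}\partial_h^2\Psi-2X\cdot\nabla\log A-\frac{L_{\sigma\sigma}-L_\sigma}{l}.$$

By the chain rule, the first three terms add up to $-\operatorname{div}X+L_{\tau\sigma}/l$. Abbreviating $b=b(z)$, $g'=g'(u)$ and $g''=g''(u)$, we get

$$2\Delta=-A^{-2}\operatorname{div}(A^2X)+xbg'\Big(\frac{\dot b}{b}-\frac{ug''}{g'}\Big).\tag{16}$$

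Differentiating $L(\tau,\log u)=0$ gives $X=bg'\,(-\dot u,u)$. In the coordinates $(\tau,x)$ of (12), this field is $-xbg'\,\partial_\tau$, and the area element is $Dx^{-3}\,d\tau\,dx$. Consequently,

$$-A^{-2}\operatorname{div}(A^2X)=xbg'\,\partial_\tau\log(DA^2bg').$$

Now $DA^2bg'=K^2xe^{-I}/b$, whose logarithmic derivative in $\tau$ is $ug''/g'-\dot b/b$. The two terms of (16) cancel. ∎

### 3.3 The random walk

We now prove that

$$a_{l,h}/\Omega_{l,h}\to1\qquad\text{as }l+h\to\infty\text{ with }l\ge1.\tag{17}$$

Call a lattice point *interior* if both its coordinates are positive. For an interior point $y=(l-1,h)$ and a pair $(j,k)$ occurring in (6), put

$$p(y,y'):=\frac{T_{jk}}{(1-\rho)T},\qquad y'=(l-j,h-k).$$

By (6), the ratio $\varphi:=a/\Omega$ satisfies

$$\varphi(y)=\sum_{y'}p(y,y')\varphi(y').\tag{18}$$

Since $T_{00}=1$ and $T_{10}=\rho T$, Lemma 4 gives

$$\Lambda(y):=\sum_{y'}p(y,y')=1+O(\nu(y)^{-2}).$$

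Run the Markov chain with transition probabilities $p(y,y')/\Lambda(y)$ until it reaches an axis, say at $Y$. Let $\Pi$ be the product of $\Lambda$ over the interior points visited. The level strictly decreases at each step, so $\Pi$ and its partial products lie between two positive constants. Iterating (18) gives

$$\varphi(y)=E_y(\Pi\,\varphi(Y)).\tag{19}$$

By (14), and because $a_{0,h}=0$ for $h\ge1$, the function $\varphi$ is bounded on the axes. By (19), it is bounded everywhere. We need two observations about the chain.

**(i) A fixed interior point $y^*$ is visited with probability $O(1/\nu(y))$,** where the constant depends on $y^*$.

The coefficients in (6) do not depend on $h$. Hence $\chi(l,h):=a_{l,h-1}/\Omega_{l,h}$, with $a_{l,-1}:=0$, also solves (18). It is nonnegative, and positive at interior points. Since $\varphi$ is bounded, at interior points

$$\chi(l,h)=O(\Omega_{l,h-1}/\Omega_{l,h})=O(x)=O(1/N).$$

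Stopping the chain at $y^*$ shows that $\chi(y)$ is at least a positive constant times $\chi(y^*)P_y(\text{visit }y^*)$. This proves (i).

**(ii) From an interior point $y$, the vertical axis is reached in one step with probability $O(\nu(y)^{-1})$, and in exactly two steps with probability $O(\nu(y)^{-2})$.**

Let $y=(l-1,h)$, so that $N\asymp\nu(y)$. By Lemma 4, long steps have total probability $O(N^{-2})$, and a short step has probability $O(N\mu_{jk}/l)$. For $d=2,3$, the short steps with $j\ge l-1$ and $n\ge d$ therefore have total probability

$$O\Big((l/N)^{d-1}\sum_{j\ge l-1}b_j\gamma^j\Big)=O(N^{1-d}).$$

Every step with $j\ge l-1$ has $n\ge2$. So the next first coordinate is at most 1 with probability $O(N^{-1})$. If the present first coordinate is at least 2, reaching 0 requires $j=l\ge3$, which has probability $O(N^{-2})$. A short step changes the level by at most a bounded factor, so conditioning on the first step proves (ii).

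Now fix a large $M$, and let $\nu(y)\to\infty$. Consider three events:

- the chain visits an interior point of level at most $M$;
- its first step reaches the vertical axis;
- some visited interior point of level above $M$ is followed by a long step, or by arrival at the vertical axis exactly two steps later.

The first two have probability $o(1)$. Each level is visited at most once, so the third has probability $O(\sum_{\nu>M}\nu^{-2})=O(1/M)$.

Outside these events, $Y=(l',0)$ with $l'\ge M/2$, and $\Pi=1+O(1/M)$. Thus (19) gives

$$\limsup_{\nu(y)\to\infty}|\varphi(y)-1|\le O(1/M)+\sup_{l'\ge M/2}|\varphi(l',0)-1|.$$

Letting $M\to\infty$ and using (14) proves (17).

*Proof of Theorem 2.* On the vertical axis, $z=0$ and $x=S/h$. Therefore

$$F(0,h)=h\log\frac{h^2}{S}-2h,\qquad\partial_lF(0,h)=\log\frac{u'(0)h}{S},\qquad H(0,h)=Ke^{-I(0)/2}\sqrt{\frac{h}{Sg_1}}.$$

For fixed $l\ge1$, we have $F(l,h)=F(0,h)+l\,\partial_lF(0,h)+O(1/h)$ and $H(l,h)\sim H(0,h)$. By (17),

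$$l!\,a_{l,h}\sim\frac{Ke^{-I(0)/2}}{\sqrt{2\pi g_1}}\,u'(0)^l\,\frac{h^{h+l}e^{-h}}{S^{h+l+1/2}}.$$

Since $\Gamma(h+l+\frac12)\sim\sqrt{2\pi}\,h^{h+l}e^{-h}$, this is (11). The case $l=0$ follows from (7). ∎

### 3.4 The general case

We now drop condition (C).

**Theorem 5.** *For every $l\ge0$,*

$$\lim_{h\to\infty}\Big(\frac{|R_{l,h}|}{h!}\Big)^{1/h}=\frac1S\in(0,\infty].$$

*In particular, the series (2) has radius of convergence zero.*

*Proof.* The proof of Theorem 2 never used that the $b_j$ come from a probability distribution. It applies to any nonnegative sequence with $b_0=1$, $b_1=\rho$ and $b_2>0$ that satisfies (C). Also, by (6), $|R_{l,h}|$ is nondecreasing in each $b_j$ with $j\ge2$.

First truncate the power series of $b$ at degree $d\ge2$. The resulting polynomial satisfies (C). Its constant $S_d$ in (3) decreases to $S$ by dominated convergence, the integrand for $d=2$ being a bound. Theorem 2 shows that the lower limit is at least $1/S_d$, hence at least $1/S$. This settles the case $S=0$.

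If $S>0$, choose $r>0$ with $b(r)<1+r$, and replace $b_j$ by $b_j+\eta r^{-j}$ for $j\ge2$, where $\eta>0$. The new generating function is finite below $r$ and tends to infinity at $r$, so it satisfies (C). As $\eta\downarrow0$, its constant in (3) increases to $\int_0^ru(z)\,dz/z$. Taking the supremum over such $r$ shows that the upper limit is at most $1/S$. ∎

**Remark 6.** The first-order coefficients depend on $G$ only through its mean, whereas $S$ involves its moment generating function. By Jensen's inequality,

$$S\le\frac1{E(G)}\int_0^\infty\Big[\log\frac{1+z}{b(z)}\Big]^+\frac{dz}{z}.$$

When $S>0$, equality holds only for constant $G$. Thus, in the light-tailed case, randomizing the proportion at a fixed mean makes the series diverge strictly faster.

## 4 Optimal truncation

A classical rule of thumb says that an alternating divergent series, stopped at its least term, has an error of half that term; see [6]. For (2), this rule can be proved from Theorems 1 and 2.

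**Theorem 7.** *Assume (C) and fix $l\ge0$. As $h\to\infty$, uniformly in $0<\epsilon\le1$,*

$$\theta_{l,h}(\epsilon)=\frac{1+o(1)}{1+\epsilon h/S}.\tag{20}$$

*As $\epsilon\downarrow0$,*

$$\min_{h\ge1}\Big|f_l(\epsilon)-\sum_{i<h}R_{l,i}\epsilon^i\Big|\sim C_l\sqrt{\frac{\pi}{2S}}\;\epsilon^{-l}e^{-S/\epsilon},\tag{21}$$

*and every minimizing order satisfies $h\sim S/\epsilon$.*

*Proof.* We drop the index $l$ from $\theta$. By (8), (11) and the alternation of signs,

$$\theta_h+\xi_h\theta_{h+1}=1,\qquad\xi_h:=\epsilon\,\frac{|R_{l,h+1}|}{|R_{l,h}|}\sim\frac{\epsilon h}{S}.$$

Take any sequence of pairs $(h,\epsilon)$ with $h\to\infty$. After passing to a subsequence, $\epsilon h/S\to\xi\in[0,\infty]$, and $\theta_{h+i}(\epsilon)\to\vartheta_i\in[0,1]$ for every $i\in\mathbb Z$. There are four cases.

- If $\xi=0$, then $\vartheta_0=1$.
- If $\xi=\infty$, then $\theta_{h-1}\le1/\xi_{h-2}\to0$, so $\xi_{h-1}\theta_h\to1$.
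- If $0<\xi<\infty$ and $\xi\ne1$, the only solution of $\vartheta_i+\xi\vartheta_{i+1}=1$ that is bounded on $\mathbb Z$ is the constant $1/(1+\xi)$.
- If $\xi=1$, monotonicity and the previous case give $\theta_{h+i}(\epsilon)\le\theta_{h+i}(t\epsilon)\to1/(1+t)$ for $0<t<1$. Hence $\vartheta_i\le\frac12$ for all $i$, and $\vartheta_0+\vartheta_1=1$ forces $\vartheta_0=\frac12$.

This proves (20).

Now write $\xi=\epsilon h/S$. By (11) and (20), the error at order $h\to\infty$ equals, uniformly in $\epsilon$,

$$(1+o(1))\,C_l\sqrt{\frac{2\pi}{S}}\,\epsilon^{-l}e^{-S/\epsilon}\;\frac{\xi^l}{1+\xi}\exp\Big(\frac S\epsilon(\xi\log\xi-\xi+1)\Big).$$

For fixed $h$, the error is asymptotic to $|R_{l,h}|\epsilon^h$, so the minimizing orders tend to infinity. The function $\xi\log\xi-\xi+1$ is nonnegative and vanishes only at $\xi=1$, so they satisfy $\xi\to1$. At $h=\lfloor S/\epsilon\rfloor$, the last exponent is $O(\epsilon)$. This gives (21). ∎

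**Remark 8.** For exponential service times and $G\equiv1$, Landen's identity for the dilogarithm gives $S=\frac12\log^2\rho$. In this case $I(0)=S$, and the smallest truncation error for $P(W=0)$ is asymptotic to

$$\frac{(1-\rho)^2}{2\sqrt{\rho S}}\,e^{-S/2}\,e^{-S/\epsilon}.$$

At $\rho=0.8$ we have $S\approx0.025$, so the asymptotically best number of terms is only about $1/(40\epsilon)$.

## 5 Borel summation

We finally ask whether resummation removes the remaining error. We say that $f$ is the *Borel sum* of $\sum R_h\epsilon^h$ if $\hat f(\zeta):=\sum R_h\zeta^h/h!$ converges near 0, continues analytically along $[0,\infty)$, and

$$f(\epsilon)=\frac1\epsilon\int_0^\infty e^{-\zeta/\epsilon}\hat f(\zeta)\,d\zeta\tag{22}$$

for all small $\epsilon>0$, with absolute convergence.

The Nevanlinna–Sokal theorem [11] gives a sufficient condition. It requires that $f$ be analytic in a disc $\mathcal D_r:=\{|\epsilon-r|<r\}$ and that, for some constant $c$,

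$$\Big|f(\epsilon)-\sum_{i<h}R_i\epsilon^i\Big|\le c^{h+1}h!\,|\epsilon|^h,\qquad\epsilon\in\mathcal D_r,\ h\ge0.\tag{23}$$

### 5.1 The case of exponential service times

**Theorem 9.** *If $B$ is exponential, then every $f_l$ is the Borel sum of (2), for all $\rho\in(0,1)$ and all $G$ allowed in Section 1.*

*Proof.* Here $b_j=\rho^j$. Put $t_l:=\sum_{j\le l}b_jm_{l-j}$, so that $m_l=t_l-\rho t_{l-1}$ for $l\geq1$. Then (5) becomes

$$(1-v_l)t_l+(1-\rho)t_{l-1}=\rho t_{l-2}.$$

The ratios $y_l:=t_l/t_{l-1}$ therefore satisfy

$$y_{l-1}=\Phi_{v_l}(y_l),\quad l\geq2,\qquad\Phi_v(y):=\frac{\rho}{1-\rho+(1-v)y}.\tag{24}$$

For real $\epsilon\in(0,1]$, this system has only one positive solution. Indeed, every positive solution lies between $\rho/(1-\rho+y_+)$ and $y_+:=\rho/(1-\rho)$. On that interval, the maps are contractions in the variable $\log y$, with ratio at most $y_+/(1-\rho+y_+)$.

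For complex $v$ with $|v|\le1$, let $w:=\sqrt{(1-\rho)^2+4\rho(1-v)}$ with $\operatorname{Re}w>0$. The map $\Phi_v$ has the fixed point $y^*(v):=2\rho/(1-\rho+w)$, and

$$|\Phi_v'(y^*(v))|=\Big|\frac{w-(1-\rho)}{w+(1-\rho)}\Big|<1.$$

By compactness, there are $\eta>0$ and $\beta<1$, independent of $v$, such that $|\Phi_v'|\le\beta$ on the disc $U_v:=\{|y-y^*(v)|\le\eta\}$.

Let $\epsilon\in\mathcal D_r$ with $r\le1$. Then $|1-t\epsilon G|\le1$ for $0\le t\le1$. Hence

$$|v_l|\le1,\qquad|v_l-v_{l-1}|\le2r,\qquad|\omega_{l,h}|\le g_h.$$

For small $r$, uniform continuity of $y^*$ gives $\Phi_{v_l}(U_{v_l})\subset U_{v_{l-1}}$ for all $l$. Thus

$$\lim_{n\to\infty}\Phi_{v_{l+1}}\circ\cdots\circ\Phi_{v_n}(y^*(v_n))$$

exists uniformly on $\mathcal D_r$. These limits are analytic, are bounded uniformly in $l$, and solve (24). They are positive for real $\epsilon$, so they extend the true ratios $y_l$.

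It follows that $m_l$ extends analytically to $\mathcal D_r$, with at most exponential growth in $l$. Since $a_{l,0}\ge(b_2/(1-\rho))^l$, we have $|m_l|\le c^la_{l,0}$ on $\mathcal D_r$ for some $c\ge1$.

The identity (9) persists on $\mathcal D_r$. In it, the sum of the two indices never increases from the left-hand side to the right-hand side. Induction on the level therefore gives

$$|r_{l,h}(\epsilon)|\le c^{\,l+h}a_{l,h}.$$

Together with Theorem 2, this proves (23) for $l\ge1$. The case $l=0$ follows from (5). ∎

### 5.2 The case of a transform with a small zero

**Theorem 10.** *Let $G\equiv1$ and $B=\rho B_*$, where $B_*>0$ has mean one and a rational LST $\phi$. Suppose that $\phi$ has a zero $s_*$ with $|s_*|<1$. Then, for all but countably many $\rho\in(|s_*|,1)$, the probability $P(W=0)$ is not the Borel sum of its expansion.*

*Proof.* Put $q:=1-\epsilon$, and define

$$\alpha(s):=\frac{1-s}{\phi(\rho s)},\qquad Y(s):=\phi(\rho s)Z(s),\qquad P_n(q):=\prod_{i>n}\alpha(q^i).$$

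Equation (4) reads $sf_0=Y(qs)-\alpha(s)Y(s)$. For $0<q<1$, set $s=q^n$, multiply by $P_n(q)$, and sum over $n\ge0$. The sum telescopes, and $\alpha(1)=0$, so

$$f_0(\epsilon)\,\mathcal F(q)=1,\qquad\mathcal F(q):=\sum_{n\ge0}q^nP_n(q).\tag{25}$$

Since $\alpha$ is rational and $\alpha(0)=1$, the function $\mathcal F$ is meromorphic in $|q|<1$.

Fix a value of $\log(s_*/\rho)$, and let $q_j:=\exp(j^{-1}\log(s_*/\rho))$ for $j\ge1$. The factor $\alpha(q^j)$ has a pole at $q_j$. We show that this pole survives in

$$\mathcal F(q)=\alpha(q^j)P_j(q)\sum_{n<j}q^n\prod_{n<i<j}\alpha(q^i)+\sum_{n\ge j}q^nP_n(q).$$

At $q=q_j$, the finite sum equals $\mathcal R_j(q_j)$, where

$$\mathcal R_j(q):=\sum_{n<j}q^n\prod_{n<i<j}\frac{1-q^i}{\phi(s_*q^{i-j})}.$$

This rational function does not depend on $\rho$. It is not identically zero: since $\phi(\infty)=0$, its term $n=0$ dominates as $q\to0$.

Let $E_j$ consist of the nonzero $q$ for which $\mathcal R_j(q)=0$, or for which $s_*q^i$ is a zero or pole of $\phi$ for some integer $i\ne0$. This set is countable. Exclude the countably many loads of the form $\rho=s_*q^{-j}$ with $j\ge1$ and $q\in E_j$. For every other load, all factors $\alpha(q_j^i)$ with $i\ge1$, $i\ne j$, are finite and nonzero, and $\mathcal R_j(q_j)\ne0$. Hence $\mathcal F$ has a pole at every $q_j$.

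Suppose now that (22) holds for $f_0$. The integral extends $f_0$ analytically to some small disc $\mathcal D_r$. By Watson's lemma, the extension tends to $1-\rho$ as $\epsilon\to0$ in any sector $|\arg\epsilon|\le\psi<\pi/2$.

The identity (25) persists in $\mathcal D_r$, so the extension vanishes at each point $\epsilon_j:=1-q_j$ that lies there. But

$$\epsilon_j\sim-\frac{\log(s_*/\rho)}{j},\qquad\operatorname{Re}\log(s_*/\rho)<0.$$

Thus these points eventually lie in $\mathcal D_r$ and tend to 0 within such a sector. This is a contradiction. ∎

**Remark 11.** Let $B_*$ be hyperexponential with mean one, rates $\mu_1>\mu_2$, and corresponding weights $p$ and $1-p$, where $\frac12<p<1$. Its LST vanishes at

$$s_*=-\frac{p\mu_2+(1-p)\mu_1}{p\mu_1+(1-p)\mu_2}\in(-1,0),$$

so Theorem 10 applies. These distributions satisfy (C), so Theorems 2 and 7 hold for them as well.

## 6 Conclusion

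For load below one and service times with all moments finite, the weak-dependence expansion of (1) always diverges, yet its partial sums give upper and lower bounds for every $\epsilon\in(0,1]$. Under Cramér's condition, the constant $S$ determines the growth of the coefficients, the best number of terms and the exponential order of the smallest error.

Two questions remain open. The first is to characterize the service time distributions for which Borel summation is valid, since Theorems 9 and 10 show that both outcomes occur. The second is to treat non-exponential delays $J_n$, for which the positive recursion (6) is no longer available.
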